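\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Wone}{\mathsf{W}_1}
\newcommand{\Ball}{\mathsf{B}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\diam}{diam}

\title{Which Transport Maps Can the Monge Gap Learn?\\
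A Ma--Trudinger--Wang Dichotomy for Noisy Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Monge gap of \citet{UC23} is a regularizer that turns optimal transport (OT) maps into the global minimizers of a training loss, for any ground cost. Whether gradient methods reach these minimizers is a separate question. We answer it for noisy gradient flow in the nonparametric, population limit. The domains are compact and convex, the fitting loss is smooth and convex, and the entropic Monge gap with parameter $\eps$ has weight $1/\eps$. For every smooth cost and every source measure, the flow converges exponentially to the global minimum, from any initial condition with a square-integrable density. For twisted, nondegenerate costs, its speed obeys a dichotomy. If the cost and the domains satisfy Loeper's form of the Ma--Trudinger--Wang (MTW) condition, the relaxation time is $O(\eps^{-2})$ for all sources. If they do not, there is an open set of sources for which some warm starts stay trapped for a time $e^{\Omega(1/\eps)}$. The condition that governs the regularity of OT maps is therefore also the exact threshold for fast training by this flow. For the squared Euclidean cost and a log-concave target fitted in relative entropy, the rate is dimension-free. For $\ell_p^p$ costs, $p>1$, between coordinatewise separated boxes in dimension at least two, worst-case training is fast if and only if $p\ge2$.
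\end{abstract}

\section{Introduction}

Many learning tasks call for a map $T$ that carries a measure $\mu$ to a measure $\nu$ and keeps the average of a cost $c(x,T(x))$ as small as possible. For the squared Euclidean cost, one can search among gradients of convex functions. Other costs rarely offer a convenient parameterization. \citet{UC23} proposed to leave $T$ unconstrained, and to minimize a fitting loss plus a multiple of the \emph{Monge gap}, the amount by which the cost of $T$ exceeds that of an optimal map with the same image measure.

\textbf{From minimizers to training.} That method is presented as a way to learn all transport maps, because its global minimizers are the right ones whatever the cost. The loss is, however, minimized by gradient steps, and it is not convex. The usual remedy in the analysis of such problems is to add noise and to view the loss as a function of the joint law of inputs and outputs \citep{NWS22,Chi22}. The resulting theory requires convexity in that law. It does not apply here, since the Monge gap \emph{subtracts} an OT cost and is concave in the joint law.

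\textbf{On the role of the cost.} The definition of the Monge gap treats all costs alike. We show that training does not. The dividing line is the condition introduced by \citet{MTW05} to prove that OT maps are smooth, and shown by \citet{Loe09} to be necessary for their continuity. During training, the output attached to an input $x$ moves in a potential whose wells are the places where $x$ could be sent optimally. Under the MTW condition there is essentially one well. Without it there can be two, and mass that starts in the wrong one cannot leave.

\textbf{Contributions.} We study noisy gradient flow on a smooth convex fitting loss plus $1/\eps$ times the $\eps$-entropic Monge gap, on compact convex domains.
\begin{itemize}[leftmargin=.5cm,itemsep=1pt]
\item We prove global exponential convergence for every smooth cost and every source (Theorem~\ref{thm:main}(i)). The source need not have a density, nor be close to the target.
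\item For twisted, nondegenerate costs, we prove that the worst-case relaxation time is $O(\eps^{-2})$ under Loeper's condition, and $e^{\Theta(1/\eps)}$ otherwise (Theorem~\ref{thm:main}(ii),(iii)). No intermediate behavior occurs.
\item The fast case rests on a log-Sobolev inequality for the kernels of entropic OT, with a constant independent of $\eps$. This property is equivalent to Loeper's condition (Theorem~\ref{thm:lsi}, Corollary~\ref{cor:equiv}).
\item For the squared Euclidean cost and a log-concave target fitted in relative entropy, the rate depends only on $\eps$ and on the diameters of the domains (Theorem~\ref{thm:main}(iv)).
\item The traps are not caused by the noise. When Loeper's condition fails, the noiseless flow on maps can stay away from the OT map forever, at any regularization weight (Proposition~\ref{prop:noiseless}).
\end{itemize}
All statements concern continuous-time flows in which each output moves freely. We do not analyze network parameterizations, mini-batches or step sizes. Apart from the Euclidean statement, constants depend on the dimension and on the fitting loss, possibly exponentially.

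\section{Background on optimal transport}

\textbf{Setting.} Throughout, $X,Y\subset\R^d$ are compact convex sets with nonempty interiors, $c$ is $C^4$ on a neighborhood of $X\times Y$, and $0<\eps\le1/2$. We set
\[
D=\diam Y,\qquad L=\max_{x,x',y}|\nabla_yc(x,y)-\nabla_yc(x',y)|,\qquad H=2\max_{x,y}\|\nabla_y^2c(x,y)\|.
\]
We write $\Wone$ for the $1$-Wasserstein distance, which metrizes weak convergence, $\KL$ for relative entropy, and $\osc f=\sup f-\inf f$.

\textbf{Entropic regularization.} For $\mu\in\cP(X)$ and $\alpha\in\cP(Y)$, let
\[
W_{c,\eps}(\mu,\alpha)=\min_{\pi\in\Pi(\mu,\alpha)}\int c\dd\pi+\eps\,\KL(\pi|\mu\otimes\alpha).
\]
The minimizer is $\pi_\alpha=k_\alpha\cdot(\mu\otimes\alpha)$, where $k_\alpha(x,y)=e^{(\varphi_\alpha(x)+\psi_\alpha(y)-c(x,y))/\eps}$. The potentials are determined, up to a constant, by
\begin{equation}\label{eq:schr}
\int k_\alpha(x,y)\dd\mu(x)=1\quad(y\in Y),\qquad \int k_\alpha(x,y)\dd\alpha(y)=1\quad(x\in X).
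\end{equation}
One has $W_{c,\eps}(\mu,\alpha)=\int\varphi_\alpha\dd\mu+\int\psi_\alpha\dd\alpha$, and $\psi_\alpha$ is a subgradient at $\alpha$ of the convex function $W_{c,\eps}(\mu,\cdot)$. Differentiating \eqref{eq:schr} gives $\nabla\psi_\alpha=\int\nabla_yc\;k_\alpha\dd\mu$ and $\nabla^2\psi_\alpha\preceq\int\nabla^2_yc\;k_\alpha\dd\mu$. Therefore
\begin{equation}\label{eq:bounds}
|\nabla_y\log k_\alpha|\le L/\eps,\qquad \nabla_y^2(c-\psi_\alpha)\succeq-H\,\mathrm{I}_d.
\end{equation}
Starting from an unregularized optimal coupling, and resampling $y$ within its cell in a grid of mesh $\eps$, yields the standard bound \citep{GCB19}
\begin{equation}\label{eq:block}
0\le W_{c,\eps}-W_{c,0}\le C\eps\log(1/\eps),
\end{equation}
uniformly in $\mu$ and $\alpha$.

\textbf{The MTW condition.} We call $c$ \emph{twisted} if $\nabla_xc(x,\cdot)$ is injective on $Y$ for each $x$, $\nabla_yc(\cdot,y)$ is injective on $X$ for each $y$, and $\det\nabla^2_{xy}c\ne0$ on $X\times Y$. By compactness, these maps are then uniformly bi-Lipschitz. Let $Q_x=\nabla_xc(x,Y)$, let $y_x:Q_x\to Y$ be the inverse map, and set
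\[
f_{x,x'}(q)=c(x,y_x(q))-c(x',y_x(q)).
\]
\emph{Loeper's condition} reads:
\begin{equation}\label{eq:L}
\{q\in Q_x:f_{x,x'}(q)\le a\}\ \text{ is convex for all }x,x'\in X,\ a\in\R.\tag{L}
\end{equation}
Taking $x'=x$ shows that it includes the convexity of $Q_x$. When the sets $Q_x$ and $\nabla_yc(X,y)$ are all convex, \eqref{eq:L} is equivalent to the weak MTW condition, a sign condition on the derivatives of $c$ up to order four \citep{Loe09,KM10}. Our proofs use only the form \eqref{eq:L}.

\textbf{Log-Sobolev inequalities.} The log-Sobolev constant of a probability measure $m$ is the least $\Lambda$ such that $\Ent_m(h^2)\le\Lambda\int|\nabla h|^2\dd m$ for all smooth $h$, where $\Ent_mf=\int f\log(f/\int f\dd m)\dd m$. We use three classical facts.
\begin{enumerate}[label=(LS\arabic*),leftmargin=1.4cm,itemsep=0pt]
\item A log-concave measure on a convex set of diameter $R$ has constant at most $C_0R^2$, with $C_0$ universal \citep{Bob99}.
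\item Multiplying $m$ by $e^{-V}$ and normalizing multiplies the constant by at most $e^{\osc V}$ \citep{HS87}.
\item Pushing $m$ forward by a $K$-Lipschitz map multiplies the constant by at most $K^2$.
\end{enumerate}

\section{Training with the Monge Gap}

Noise makes the output random. We therefore work with couplings $\pi\in\cP(X\times Y)$ whose first marginal is $\mu$, and we always write $\alpha$ for the second marginal of $\pi$. The \emph{Monge gap} of $\pi$ is
\[
\cM_\eps(\pi)=\int c\dd\pi-W_{c,\eps}(\mu,\alpha).
\]
For $\pi=(\mathrm{Id},T)\sharp\mu$, this is the regularizer of \citet{UC23} with reference measure $\mu$, up to an additive constant in their convention for the entropy.

\subsection{The Fitting Loss.}
We fix a loss $\Delta:\cP(Y)\to\R$ that is convex and smooth in the following sense. There are functions $g_\alpha\in C^1(Y)$ such that
\begin{equation}\label{eq:fit}
\Delta(\alpha')\ge\Delta(\alpha)+\int g_\alpha\dd(\alpha'-\alpha)\qquad\text{for all }\alpha,\alpha',
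\end{equation}
and $\nabla g_\alpha(y)$ is Lipschitz in $(\alpha,y)$, with the distance $\Wone$ on $\alpha$. In particular $L_g=\sup|\nabla g_\alpha|$ is finite and $\Delta$ is $\Wone$-Lipschitz.

Noise adds an entropy term to the loss. Let $G(\alpha)=\Delta(\alpha)+\int\alpha\log\alpha\dd y$, and let $m_\alpha$ be the probability measure on $Y$ with density proportional to $e^{-g_\alpha}$. By \eqref{eq:fit},
\[
G(\alpha')-G(\alpha)\ge\KL(\alpha'|m_\alpha)-\KL(\alpha|m_\alpha)
\]
whenever $G(\alpha)<\infty$. Schauder's theorem gives a fixed point $\nu=m_\nu$. Taking first $\alpha=\nu$, then $\alpha'=\nu$, gives the entropy sandwich of \citet{NWS22,Chi22}:
\begin{equation}\label{eq:sandwich}
\KL(\alpha|\nu)\le G(\alpha)-G(\nu)\le\KL(\alpha|m_\alpha).
\end{equation}
Thus $\nu$ is the unique minimizer of $G$. We call it the \emph{target}. It has a positive continuous density, and does not depend on $\mu$, $c$ or $\eps$.

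If $\Delta(\alpha)=\int V\dd\alpha$ with $V$ smooth, then $\nu\propto e^{-V}$ and $G(\alpha)-G(\nu)=\KL(\alpha|\nu)$. One may also take for $\Delta$ a positive multiple of a squared maximum mean discrepancy to the data, with a smooth kernel. By Lemma~\ref{lem:lip}, a positive multiple of the entropic OT cost to compactly supported data, which is the loss used by \citet{UC23}, is admissible too. In these last two cases, $\nu$ is the entropy-regularized fit to the data.

\subsection{The Flow and Its Free Energy.}
The gradient of $\Delta(\alpha)+\lambda\cM_\eps(\pi)$ with respect to the output $y$ of an input $x$ is $\nabla_yU_\alpha(x,y)$, where
\begin{equation}\label{eq:U}
U_\alpha(x,y)=g_\alpha(y)+\lambda\big(c(x,y)-\psi_\alpha(y)\big).
\end{equation}
Except in \S\ref{sec:noiseless}, we take $\lambda=1/\eps$. Each output follows $\mathrm{d}y_t=-\nabla_yU_{\alpha_t}(x,y_t)\dd t+\sqrt2\dd B_t$, with reflection at $\partial Y$. We work with the equation for its law.

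\begin{definition}[Noisy gradient flow]
Let $\pi_0=p_0(x,y)\dd\mu(x)\dd y$ be a coupling with $p_0\in L^2(\mu\otimes\mathrm{d}y)$. The flow from $\pi_0$ is $\pi_t=p_t\dd\mu\dd y$, where $p$ is the weak solution, with no flux through $\partial Y$, of
\[
\partial_tp=\dive_y\big(\nabla_yp+p\,\nabla_yU_{\alpha_t}\big).
\]
\end{definition}

The associated free energy and dissipation are
\begin{align*}
\cF(\pi)&=\Delta(\alpha)+\tfrac1\eps\cM_\eps(\pi)+\iint p\log p\dd y\dd\mu-G(\nu),\\
\cI(\pi)&=\iint\frac{|\nabla_yp+p\nabla_yU_\alpha|^2}{p}\dd y\dd\mu .
\end{align*}

\begin{lemma}[Energy dissipation]\label{lem:flow}
The flow exists for all time and is unique. Moreover $\cF(\pi_t)=\cF(\pi_0)-\int_0^t\cI(\pi_s)\dd s$.
\end{lemma}
The proof is in Appendix~\ref{app:flow}. Since $\iint p\log p=\KL(\pi|\mu\otimes\alpha)+\int\alpha\log\alpha$ and $\cM_\eps(\pi)=-\eps\int\log k_\alpha\dd\pi$, we have
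\begin{equation}\label{eq:split}
\cF(\pi)=\underbrace{G(\alpha)-G(\nu)}_{\text{fitting}}+\underbrace{\KL(\pi|\pi_\alpha)}_{c\text{-optimality}}.
\end{equation}
This identity is the reason for the choice $\lambda=1/\eps$. It shows that $\cF\ge0$, with equality only at the entropic OT coupling $\pi_\nu$ between $\mu$ and $\nu$. The regularizer thus introduces no bias in the target.

\subsection{The Dichotomy.}

\begin{theorem}[Main theorem]\label{thm:main}
There are positive constants $C,a,\eps_0$, depending only on $X,Y,c,\Delta$, for which the following holds.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item For every $\mu\in\cP(X)$, every noisy gradient flow satisfies
\[
\cF(\pi_t)\le\exp\big(-t\,e^{-C/\eps}\big)\,\cF(\pi_0).
\]
\item If $c$ is twisted and \eqref{eq:L} holds, then for every $\mu\in\cP(X)$, every noisy gradient flow satisfies
\[
\cF(\pi_t)\le\exp\big(-t\,\eps^2/C\big)\,\cF(\pi_0).
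\]
\item If $c$ is twisted and \eqref{eq:L} fails, there is a nonempty weakly open set $\mathcal O\subset\cP(X)$ with this property. For all $\mu\in\mathcal O$ and $\eps\le\eps_0$, some noisy gradient flow with $\cF(\pi_0)\le1$ satisfies
\[
\cF(\pi_t)\ge a\quad\text{and}\quad\|\pi_t-\pi_\nu\|_{\mathrm{TV}}\ge a\qquad\text{for all }t\le e^{a/\eps}.
\]
\item If $c=\frac12|x-y|^2$ and $\Delta(\alpha)=\int V\dd\alpha$ with $V$ smooth and convex, then every noisy gradient flow satisfies $\cF(\pi_t)\le e^{-t/\tau}\cF(\pi_0)$, where $\tau=C_1D^2(1+D\diam X/\eps)^2$ and $C_1$ is universal.
\end{enumerate}
\end{theorem}

Parts (i) and (iv) are proved in \S\ref{sec:all}, part (ii) in \S\ref{sec:fast}, and part (iii) in \S\ref{sec:slow}. Being open, $\mathcal O$ contains both smooth positive densities and empirical measures. In case (ii), the flow recovers the unregularized OT map.

\begin{corollary}[Recovering the OT map]
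Let $c$ be twisted and satisfy \eqref{eq:L}, and start from $\pi_0=\mu\otimes\mathrm{Unif}(Y)$. There is $C'=C'(X,Y,c,\Delta)$ such that, at any time $t\ge C'\eps^{-2}\log(1/\eps)$,
\[
\|\alpha_t-\nu\|_{\mathrm{TV}}\le\eps,\qquad \cM_0(\pi_t)\le C'\eps\log(1/\eps).
\]
If $\mu$ has a density and $T^\star$ is the OT map from $\mu$ to $\nu$, then at such times $\int|y-T^\star(x)|^2\dd\pi_t\to0$ as $\eps\to0$.
\end{corollary}
\begin{proof}
We have $\cF(\pi_0)=O(1/\eps)$, so (ii) gives $\cF(\pi_t)\le\eps^2$. The first bound follows from \eqref{eq:sandwich}, \eqref{eq:split} and Pinsker's inequality. The second follows from $\cM_\eps(\pi)\le\eps\KL(\pi|\pi_\alpha)$ and \eqref{eq:block}. Any weak limit as $\eps\to0$ is then an optimal coupling of $\mu$ and $\nu$, so it equals $(\mathrm{Id},T^\star)\sharp\mu$ \citep[Theorem 10.28]{Vil09}. The first marginal being fixed, the last claim follows by approximating $T^\star$ in $L^2(\mu)$ by continuous maps.
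\end{proof}

\section{Convergence for All Costs}\label{sec:all}

If $\alpha$ were frozen, the output attached to $x$ would relax to the probability measure
\[
m_{\alpha,x}(\mathrm dy)\ \propto\ e^{-U_\alpha(x,y)}\dd y\ \propto\ k_\alpha(x,y)\,m_\alpha(\mathrm dy).
\]
Let $\Lambda_\eps$ be the supremum of the log-Sobolev constants of $m_{\alpha,x}$ over all $\mu,\alpha,x$. Let $\Lambda$ be the supremum of those of $m_\alpha$. By (LS1) and (LS2), $\Lambda\le C_0D^2e^{L_gD}$. We show that the nonlinear flow relaxes in time $\Lambda_\eps$, up to a factor $O(\eps^{-2})$.

\subsection{Entropy Left After Conditioning.}
The first step says that conditioning on $x$ cannot remove nearly all the entropy of a function of $y$, if the law of $x$ given $y$ varies slowly with $y$.

\begin{lemma}\label{lem:cond}
Let $m\in\cP(Y)$ have log-Sobolev constant at most $\Lambda$. Let $k\in C^1(X\times Y)$ be positive, with $\int k(x,y)\dd\mu(x)=1$ for all $y$ and $|\nabla_y\log k|\le\ell$. Write $\E$ for expectation under $k\cdot(\mu\otimes m)$. For a probability density $f(y)$ with respect to $m$, set $\bar f(x)=\E[f|x]$ and $\delta=\E f\log(f/\bar f)$. Then
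\[
\Ent_mf\le(5+4\ell D+\Lambda\ell^2)\,\delta .
\]
\end{lemma}
\begin{proof}
The law of $y$ is $m$, and the law of $x$ given $y$ is $k(\cdot,y)\mu$. Put $h=\bar f^{1/2}$, and define three functions of $y$:
\[
\bar h=\E[h|y],\qquad w=\E[h^2|y]^{1/2},\qquad v=w^2-\bar h^2.
\]
Conditioning first on $x$ and then on $y$ gives
\begin{equation}\label{eq:three}
\Ent_mf=\delta+\E\,h^2\log(h^2/w^2)+\Ent_m(w^2).
\end{equation}
Now $\sqrt f$ is a function of $y$, and the squared Hellinger distance is at most the relative entropy. Hence
\begin{equation}\label{eq:hell}
\E v=\E(h-\bar h)^2\le\E(h-\sqrt f)^2\le\delta.
\end{equation}

Consider the last term of \eqref{eq:three}. Since $\E[\nabla_y\log k|y]=0$,
\[
|\nabla(w^2)|=\big|\E[(h^2-\bar h^2)\nabla_y\log k\,|\,y]\big|\le\ell\,\E\big[|h-\bar h|(h+\bar h)\,\big|\,y\big]\le2\ell w\sqrt v .
\]
So $|\nabla w|^2\le\ell^2v$, and \eqref{eq:hell} gives $\Ent_m(w^2)\le\Lambda\ell^2\delta$.

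For the middle term, note that $\bar f(x)=\int kf\dd m/\int k\dd m$ is a ratio of two averages of $k(x,\cdot)$. It lies in $[e^{-\ell D},e^{\ell D}]$, so $h/w\le e^{\ell D}$. The function $\Phi(s)=s^2\log s^2-s^2+1$ has $\Phi(1)=\Phi'(1)=0$ and $\Phi''(s)=4+4\log s$. Thus $\Phi(s)\le2(1+\ell D)(s-1)^2$ on $(0,e^{\ell D}]$, and
\[
\E[h^2\log(h^2/w^2)|y]=w^2\,\E[\Phi(h/w)|y]\le2(1+\ell D)\,\E[(h-w)^2|y].
\]
Finally $\E[(h-w)^2|y]=2w(w-\bar h)\le2v$. By \eqref{eq:hell}, the middle term is at most $4(1+\ell D)\delta$.
\end{proof}

\subsection{A Polyak--{\L}ojasiewicz Inequality.}

\begin{proposition}\label{prop:pl}
Let $\Gamma_\eps=5+4LD/\eps+\Lambda L^2/\eps^2$. For every $\mu$, and every coupling $\pi$ with density in $L^2(\mu;H^1(Y))$,
\[
\cF(\pi)\le\Gamma_\eps\Lambda_\eps\,\cI(\pi).
\]
Consequently $\cF(\pi_t)\le e^{-t/(\Gamma_\eps\Lambda_\eps)}\cF(\pi_0)$ along the flow.
\end{proposition}
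\begin{proof}
Apply Lemma~\ref{lem:cond} with $m=m_\alpha$, $k=k_\alpha$, $f=\mathrm d\alpha/\mathrm dm_\alpha$ and $\ell=L/\eps$. Then $fk\cdot(\mu\otimes m)=\pi_\alpha$, and $\bar f=1/\int k\dd m$ by \eqref{eq:schr}. The coupling $\hat\pi=\mu(\mathrm dx)\,m_{\alpha,x}(\mathrm dy)$ therefore satisfies
\[
\log\frac{\mathrm d\pi_\alpha}{\mathrm d\hat\pi}=\log f(y)-\log\bar f(x).
\]
The integral of this function against $\pi_\alpha$ is $\delta$. Its integral against $\pi$ is the same, because $\pi$ and $\pi_\alpha$ have the same marginals. This gives the Pythagorean identity \citep{Csi75}
\[
\KL(\pi|\hat\pi)=\KL(\pi|\pi_\alpha)+\delta .
\]
By \eqref{eq:split}, \eqref{eq:sandwich} and Lemma~\ref{lem:cond},
\[
\cF(\pi)\le\KL(\alpha|m_\alpha)+\KL(\pi|\pi_\alpha)\le\Gamma_\eps\delta+\KL(\pi|\pi_\alpha)\le\Gamma_\eps\KL(\pi|\hat\pi).
\]
Applying the log-Sobolev inequality of $m_{\alpha,x}$ and integrating in $x$ gives $\KL(\pi|\hat\pi)\le\frac14\Lambda_\eps\cI(\pi)$. The decay follows from Lemma~\ref{lem:flow} and Gr\"onwall's lemma.
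\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (iv)]
By \eqref{eq:bounds} and (LS2), $\Lambda_\eps\le\Lambda e^{LD/\eps}$. This proves (i). For (iv), rewrite \eqref{eq:schr} as
\begin{equation}\label{eq:lse}
-\log k_\alpha(x,y)=\log\int\exp\Big(\frac{\varphi_\alpha(x')-\varphi_\alpha(x)+c(x,y)-c(x',y)}{\eps}\Big)\dd\mu(x').
\end{equation}
For the squared Euclidean cost the exponent is affine in $y$, so $k_\alpha(x,\cdot)$ is log-concave. So is $m_\alpha=\nu$. Then (LS1) gives $\Lambda,\Lambda_\eps\le C_0D^2$, and $L=\diam X$.
\end{proof}

\section{Fast Training under the MTW Condition}\label{sec:fast}

In the coordinates $q$, the exponents in \eqref{eq:lse} are quasi-convex under \eqref{eq:L}. A soft maximum of quasi-convex functions need not be quasi-convex, and the Hessian bound in \eqref{eq:bounds} loses a factor $1/\eps$. We use instead a differential inequality that passes to the soft maximum with constants free of $\eps$.

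\begin{lemma}\label{lem:ode}
Let $c$ be twisted and satisfy \eqref{eq:L}. There is $\kappa>0$, depending only on $X,Y,c$, such that for all $\mu,\alpha,\eps,x$, the function $V(q)=-\log k_\alpha(x,y_x(q))$ satisfies
\begin{equation}\label{eq:ode}
V''\ge-\kappa|V'|-\kappa^2
\end{equation}
along every unit-speed segment of $Q_x$.
\end{lemma}
\begin{proof}
Let $f=f_{x,x'}$ with $x'\ne x$. The twist assumption and the smoothness of $c$ give $|\nabla f|\ge C^{-1}|x-x'|$ and $\|\nabla^2f\|\le C|x-x'|$, with a uniform $C$. At an interior point of $Q_x$ we have $\nabla^2f(v,v)\ge0$ for $v\perp\nabla f$. Otherwise $f$ would have a strict local maximum on a segment, contradicting \eqref{eq:L}. Write a unit vector as $e=v+s\nabla f/|\nabla f|$ with $v\perp\nabla f$, so that $s=\partial_ef/|\nabla f|$. Then
\[
\partial_e^2f\ge-3|s|\,\|\nabla^2f\|\ge-\kappa|\partial_ef|,\qquad\kappa=3C^2.
\]
This extends to $\partial Q_x$ by continuity, and is trivial for $x'=x$.

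Now differentiate \eqref{eq:lse} along a segment. Let $\langle\cdot\rangle$ be the average over $x'\sim k_\alpha(\cdot,y_x(q))\mu$. Let $z=f_{x,x'}'/\eps$, and let $\sigma^2$ be its variance. Then $V'=\langle z\rangle$, and
\[
V''=\langle f''_{x,x'}\rangle/\eps+\sigma^2\ge-\kappa\langle|z|\rangle+\sigma^2\ge-\kappa|V'|-\kappa\sigma+\sigma^2\ge-\kappa|V'|-\kappa^2/4.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:needle}
Let $Q\subset\R^d$ be a convex body of diameter at most $R$, and let $V\in C^2(Q)$ satisfy \eqref{eq:ode} along every unit-speed segment. The probability measure $m\propto e^{-V}\dd q$ on $Q$ has log-Sobolev constant at most
\[
\Lambda_*=C_0R^2\exp\big((d+2)\kappa R+\kappa^2R^2e^{3\kappa R}\big).
\]
\end{lemma}
\begin{proof}
\emph{Reduction to a segment.} We use the localization lemma \citep{LS93,FG04}. It states that if two continuous functions have positive integrals over $Q$, then both have positive integrals over some segment of $Q$, possibly a point, for a weight $\omega^{d-1}$ with $\omega\ge0$ affine.

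Suppose that a smooth $h$ violates the inequality. Multiply it by a constant so that $\int h^2\dd m$ is slightly less than $1$. Then
\[
\int(1-h^2)\dd m>0,\qquad\int\big(h^2\log h^2-\Lambda_*|\nabla h|^2\big)\dd m>0.
\]
Both inequalities then hold for a probability measure $n\propto e^{-V}\omega^{d-1}\dd t$ on a segment. The first gives $\Ent_n(h^2)\ge\int h^2\log h^2\dd n$, so by the second, $n$ also violates the inequality. In particular the segment is not a point. It remains to bound the constant of such a measure $n$.

\emph{The one-dimensional bound.} Parameterize the segment by $t\in[0,t_1]$, $t_1\le R$, oriented so that $\omega(t)=\omega_0+\omega_1t$ with $\omega_0,\omega_1\ge0$. Let $t_0$ be the first point where $V'\ge0$, or $t_1$ if there is none. Before $t_0$ we have $V'<0$. After $t_0$, on any interval where $z=-V'$ is positive, $z$ starts from $0$ and satisfies $z'\le\kappa z+\kappa^2$. So $V'\ge-\kappa(e^{\kappa R}-1)$ after $t_0$. In both regions, \eqref{eq:ode} gives
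\[
V''+\kappa\operatorname{sign}(t-t_0)\,V'\ge-2\kappa^2e^{\kappa R}.
\]
Change variables to $s=\int_0^te^{-\kappa|u-t_0|}\dd u$. Then $\mathrm dV/\mathrm ds=V'e^{\kappa|t-t_0|}$ is continuous, and for $t\ne t_0$,
\[
\frac{\mathrm d^2V}{\mathrm ds^2}=e^{2\kappa|t-t_0|}\big(V''+\kappa\operatorname{sign}(t-t_0)V'\big)\ge-2\kappa^2e^{3\kappa R}.
\]
Hence $\exp(-V-\kappa^2e^{3\kappa R}s^2)\,(\omega_0+\omega_1s)^{d-1}$ is log-concave in $s$. Both $\mathrm dt/\mathrm ds$ and $\omega(t)/(\omega_0+\omega_1s)$ lie in $[1,e^{\kappa R}]$. The law of $s$ therefore differs from this log-concave density by a factor whose logarithm has oscillation at most $d\kappa R+\kappa^2R^2e^{3\kappa R}$. Apply (LS1), (LS2), and then (LS3) to the $e^{\kappa R}$-Lipschitz map $s\mapsto t$.
\end{proof}

\begin{theorem}[Uniform log-Sobolev inequality]\label{thm:lsi}
If $c$ is twisted and satisfies \eqref{eq:L}, then $\sup_\eps\Lambda_\eps<\infty$.
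\end{theorem}
\begin{proof}
With $V$ as in Lemma~\ref{lem:ode}, $m_{\alpha,x}$ is the image under $y_x$ of the measure on the convex body $Q_x$ with density proportional to $e^{-V}e^{-g_\alpha\circ y_x}|\det\nabla y_x|$. The diameter of $Q_x$, the Lipschitz constant of $y_x$, and the oscillations of $g_\alpha$ and $\log|\det\nabla y_x|$ are bounded uniformly in $\mu,\alpha,\eps,x$. Conclude by Lemma~\ref{lem:needle}, (LS2) and (LS3).
\end{proof}

Theorem~\ref{thm:main}(ii) follows from Theorem~\ref{thm:lsi} and Proposition~\ref{prop:pl}.

\section{Slow Training without the MTW Condition}\label{sec:slow}

In this section $c$ is twisted and \eqref{eq:L} fails. We build a source with an input $x_0$ whose optimal destinations lie in two separate wells. Since the potential $\psi_{\alpha_t}$ moves during training, we must also show that the barrier between the wells persists.

\subsection{Building a Trap.}

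\begin{lemma}\label{lem:wells}
There are $y_1,y_2\in Y$, distinct points $x_0,\dots,x_n\in X$, and $s>0$ with the following property. Let $F_j=c(x_0,\cdot)-c(x_j,\cdot)$ and $u(y)=\max_{1\le j\le n}(F_j(y)-F_j(y_1))$. Then $u(y_2)<0$, and $u(y)\ge s|y-y_1|$ for all $y\in Y$ near $y_1$.
\end{lemma}
\begin{proof}
By compactness of $Y$, the set of $x$ at which \eqref{eq:L} holds for all $x',a$ is closed. So \eqref{eq:L} fails at an interior point $x_0$ of $X$. Let $Q=Q_{x_0}$. Its tangent cones are linear images of those of $Y$, and so are closed and convex. We first find $q_1,q_2\in Q$ and a closed convex cone $K$ with $q_2-q_1\notin K$.

\emph{Case 1: $Q$ is not convex.} Suppose that $q_2-q$ were tangent to $Q$ at $q$, for all $q,q_2\in Q$. By Nagumo's invariance theorem, $Q$ would be invariant under each flow $\dot q=q_2-q$, and hence convex. So there are $q_1,q_2\in Q$ such that $q_2-q_1$ is outside the tangent cone $K$ at $q_1$.

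\emph{Case 2: $Q$ is convex.} Then some $f=f_{x_0,x'}$ is larger inside a segment of $Q$ than at both of its ends. Let $q_2$ be one end. By the mean value theorem, some $q_1$ on the segment has $f(q_1)>f(q_2)$ and $\nabla f(q_1)\cdot(q_2-q_1)>0$. Let $K=\{v:\nabla f(q_1)\cdot v\le0\}$.

In both cases, choose $w$ with $w\cdot(q_2-q_1)<0$ and $w\cdot v\ge0$ on $K$. For small $\theta>0$, the $2d$ vectors $\xi=w\pm\theta e_i$ satisfy
\[
\xi\cdot(q_2-q_1)<0,\qquad\max_\xi\xi\cdot v\ge\theta\|v\|_\infty\quad(v\in K).
\]
As $h\downarrow0$, the function $h^{-1}f_{x_0,x_0-h\xi}$ converges in $C^1$ to $q\mapsto\xi\cdot q$. Take for $x_1,\dots,x_n$ the points $x_0-h\xi$ with $h$ small, together with $x'$ in Case 2. Then $f_{x_0,x_j}(q_2)<f_{x_0,x_j}(q_1)$ for all $j\ge1$. Also $\max_j\nabla f_{x_0,x_j}(q_1)\cdot v>0$ for every unit vector $v$ tangent to $Q$ at $q_1$.

Set $y_i=y_{x_0}(q_i)$. Then $u(y_2)<0$. By compactness, there is $s>0$ with $\max_j\nabla F_j(y_1)\cdot(y-y_1)\ge2s|y-y_1|$ on $Y$. Taylor's formula concludes.
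\end{proof}

Write $\Ball_r=\{y\in Y:|y-y_1|\le r\}$. Fix $r>0$ such that $u\ge s|y-y_1|$ on $\Ball_r$ and $Hr\le s/4$. Define
\[
\psi^0=c(x_0,\cdot)-(u-sr/4)_+=\min_{0\le j\le n}\big(c(x_j,\cdot)-a_j\big),
\]
where $a_0=0$ and $a_j=-F_j(y_1)-sr/4$ for $j\ge1$. Let $S(y)$ be the point $x_j$ that attains the minimum. It is unique for almost every $y$, by the twist assumption. The cell of $x_0$ is $\{u\le sr/4\}=A_1\cup A_2$, with $A_1\subset\Ball_{r/4}$ and $A_2\cap\Ball_r=\emptyset$. Each $A_i$ contains a neighborhood of $y_i$ in $Y$, so $\nu(A_i)>0$. For $0\le\delta<\nu(A_2)$, set
\[
\mu^0=S\sharp\nu,\qquad\alpha^\delta=\nu+\delta\big(\nu(\cdot|A_1)-\nu(\cdot|A_2)\big),\qquad\pi^\delta=(S,\mathrm{Id})\sharp\alpha^\delta .
\]
Thus $\alpha^\delta$ moves a mass $\delta$ from one well to the other. The first marginal of $\pi^\delta$ is still $\mu^0$. The dual pair $((a_j),\psi^0)$ shows that $\pi^\delta$ is the unique optimal coupling of $\mu^0$ and $\alpha^\delta$.

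\begin{lemma}[Stability]\label{lem:stab}
Fix $0\le\delta<\nu(A_2)$. As $\eps\to0$, $\mu\to\mu^0$ and $\alpha\to\alpha^\delta$ weakly, we have $\pi_\alpha\to\pi^\delta$ weakly and $\osc(\psi_\alpha-\psi^0)\to0$.
\end{lemma}
The proof is a compactness argument, given in Appendix~\ref{app:stab}.

\begin{lemma}[Persistent barrier]\label{lem:barrier}
Let $b=sr/16$. There are $\eta>0$ and a closed ball $N\subset X$ centered at $x_0$, containing no other $x_j$, such that the following holds. If $\eps$, $\Wone(\mu,\mu^0)$ and $\Wone(\alpha,\nu)$ are at most $\eta$, then
\[
\nabla_y\big(c(x,y)-\psi_\alpha(y)\big)\cdot(y-y_1)\ge b\qquad\text{for }x\in N,\ y\in\Ball_r\setminus\Ball_{r/2}.
\]
\end{lemma}
\begin{proof}
Let $u_x=c(x,\cdot)-\psi_\alpha$. By \eqref{eq:bounds}, the left side is at least $u_x(y)-u_x(y_1)-Hr^2/2$, and $Hr^2/2\le2b$. By Lemma~\ref{lem:stab} with $\delta=0$, the oscillation of $u_x-(u-sr/4)_+$ is at most $b$ when $\eta$ and $N$ are small. The function $(u-sr/4)_+$ vanishes at $y_1$ and is at least $sr/4=4b$ at $y$.
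\end{proof}

The sets $N\times\Ball_{r/2}$ and $N\times\Ball_r$ have $\pi^\delta$-null boundaries, and
\begin{equation}\label{eq:mass}
\pi^\delta(N\times\Ball_{r/2})=\pi^\delta(N\times\Ball_r)=\nu(A_1)+\delta .
\end{equation}

\subsection{Escape Takes Exponential Time.}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
\emph{The barrier stays in place.} Since $G(\alpha^\delta)\to G(\nu)$ as $\delta\to0$, we can fix $\delta>0$ with $G(\alpha^\delta)-G(\nu)\le\min(1,2\eta^2/D^2)$. Let $\eps$ and $\Wone(\mu,\mu^0)$ be at most $\eta$. Start from the entropic OT coupling $\pi_0=\pi_{\alpha^\delta}$ of $\mu$ and $\alpha^\delta$, which has a bounded density. By \eqref{eq:split}, $\cF(\pi_0)=G(\alpha^\delta)-G(\nu)\le1$. As $\cF$ is nonincreasing, \eqref{eq:sandwich} and Pinsker's inequality give
\[
\Wone(\alpha_t,\nu)\le D\sqrt{\cF(\pi_0)/2}\le\eta .
\]
So Lemma~\ref{lem:barrier} applies at all times.

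\emph{Little mass crosses it.} Let $\beta=b/(4r^2\eps)$ and $\zeta(y)=\min\{1,e^{\beta(|y-y_1|^2-r^2)}\}$. Test the equation with $1_N(x)\zeta(y)$ and integrate by parts on $\Ball_r$. This set is convex and contains $y_1$, so the outward normal derivative of $\zeta|_{\Ball_r}$ is nonnegative and the boundary term can be dropped. We obtain
\[
\frac{\mathrm d}{\mathrm dt}\int1_N\zeta\dd\pi_t\le\int_{N\times\Ball_r}2\beta\zeta\,\Big(d+2\beta|y-y_1|^2-\nabla_yU_{\alpha_t}\cdot(y-y_1)\Big)\dd\pi_t .
\]
On $\Ball_r\setminus\Ball_{r/2}$ the bracket is at most $d+L_gr-b/(2\eps)$, which is negative for small $\eps$. On $\Ball_{r/2}$ it is $O(1/\eps)$, and $\zeta\le e^{-3b/(16\eps)}$. Since $0\le\zeta\le1$, with $\zeta=1$ outside $\Ball_r$, it follows that
\[
\pi_t(N\times\Ball_r)\ge\int1_N(1-\zeta)\dd\pi_t\ge\pi_0(N\times\Ball_{r/2})-(1+Ct\eps^{-2})\,e^{-3b/(16\eps)}.
\]

\emph{Conclusion.} By Lemma~\ref{lem:stab} and \eqref{eq:mass}, there is $\eta'\in(0,\eta]$ such that, whenever $\eps$ and $\Wone(\mu,\mu^0)$ are at most $\eta'$,
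\begin{align*}
\pi_t(N\times\Ball_r)&\ge\nu(A_1)+3\delta/4&&\text{for all }t\le e^{b/(8\eps)},\\
\pi_\alpha(N\times\Ball_r)&\le\nu(A_1)+\delta/4&&\text{for all $\alpha$ with }\Wone(\alpha,\nu)\le\eta'.
\end{align*}
At these times $\|\pi_t-\pi_\nu\|_{\mathrm{TV}}\ge\delta/2$. Moreover, either $\Wone(\alpha_t,\nu)>\eta'$ or $\|\pi_t-\pi_{\alpha_t}\|_{\mathrm{TV}}\ge\delta/2$. By \eqref{eq:sandwich}, \eqref{eq:split} and Pinsker's inequality, $\cF(\pi_t)\ge\min(2\eta'^2/D^2,\delta^2/2)$. Take $\mathcal O=\{\mu:\Wone(\mu,\mu^0)<\eta'\}$.
\end{proof}

\begin{corollary}[An entropic characterization]\label{cor:equiv}
For a twisted cost, \eqref{eq:L} holds if and only if $\Lambda_\eps$ stays bounded as $\eps\to0$. If \eqref{eq:L} fails, then $\log\Lambda_\eps=\Theta(1/\eps)$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:lsi}, Proposition~\ref{prop:pl}, Theorem~\ref{thm:main}(iii) and the bound $\Lambda_\eps\le\Lambda e^{LD/\eps}$.
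\end{proof}

\subsection{The Noiseless Flow.}\label{sec:noiseless}
The same trap defeats gradient descent on deterministic maps. For any $\lambda>0$ in \eqref{eq:U}, the projected gradient flow of $\Delta(T\sharp\mu)+\lambda\cM_\eps((\mathrm{Id},T)\sharp\mu)$ in $L^2(\mu;Y)$ is
\[
\partial_tT_t(x)\in-\nabla_yU_{T_t\sharp\mu}(x,T_t(x))-\mathrm{Nor}_Y(T_t(x)),
\]
where $\mathrm{Nor}_Y$ is the outward normal cone. This flow is well posed and does not increase the loss (Appendix~\ref{app:flow}).

\begin{proposition}\label{prop:noiseless}
Let $c$ be twisted and violate \eqref{eq:L}. Suppose that $\Delta$ itself has a unique minimizer $\nu$, with a positive continuous density. For each $\lambda>0$ there are $a,\eps_0>0$ and a nonempty weakly open set $\mathcal O\subset\cP(X)$ with this property. If $\mu\in\mathcal O$ has a density and $\eps\le\eps_0$, then for some $T_0$,
\[
\|T_t-T^\star\|_{L^2(\mu)}\ge a\qquad\text{for all }t\ge0,
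\]
where $T^\star$ is the OT map from $\mu$ to $\nu$.
\end{proposition}
\begin{proof}
The construction of the trap used only that $\nu$ has a positive density, so we can carry it out for this $\nu$. Minimality gives $\int g_\nu\dd(\alpha-\nu)\ge0$ for all $\alpha$, so $g_\nu$ is constant. Decrease $\eta$ so that $r|\nabla g_\alpha|<\lambda b$ whenever $\Wone(\alpha,\nu)\le\eta$.

Let $T_0$ be the OT map from $\mu$ to $\alpha^\delta$. By \eqref{eq:block} and the monotonicity of the loss,
\[
\Delta(T_t\sharp\mu)\le\Delta(\alpha^\delta)+C\lambda\eps\log(1/\eps).
\]
The continuous function $\Delta$ has a unique minimizer on the compact set $\cP(Y)$. Hence $\Wone(T_t\sharp\mu,\nu)\le\eta$ for all $t$, once $\delta>0$ and $\eps_0$ are fixed small enough. By Lemma~\ref{lem:barrier} and the convexity of $Y$, the distance $|T_t(x)-y_1|$ decreases whenever $x\in N$ and $T_t(x)\in\Ball_r\setminus\Ball_{r/2}$. So no output of an input in $N$ leaves $\Ball_{r/2}$.

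For $\mu$ near $\mu^0$, the stability of optimal couplings \citep[Theorem 5.20]{Vil09} and \eqref{eq:mass} now give
\[
\mu\big(N\cap T_t^{-1}\Ball_{r/2}\big)\ge\nu(A_1)+\tfrac34\delta,\qquad\mu\big(N\cap(T^\star)^{-1}\Ball_r\big)\le\nu(A_1)+\tfrac14\delta.
\]
Thus $|T_t-T^\star|\ge r/2$ on a set of measure at least $\delta/2$.
\end{proof}

\section{Related works}

\textbf{Gradient flows toward optimal transport.} \citet{UC23} identify the global minimizers of their objective, and prove that the quadratic Monge gap is convex in the map. \citet{DLV26} study a flow constrained to the cone of OT maps for the squared Euclidean cost. They prove its convergence for log-concave targets, at an exponential rate under strong log-concavity. \citet{CLP23} introduce a Langevin dynamics that preserves both marginals and converges to the entropic OT coupling, with an exponential rate in a regime of large regularization. \citet{FSZ26} extend its convergence to arbitrary initial laws. The flow studied here is constrained neither to be optimal nor to have the right output marginal, and its rates cover general costs as $\eps\to0$.

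\textbf{Entropy methods.} The comparison with a frozen Gibbs measure is taken from the convex mean-field Langevin theory of \citet{NWS22,Chi22}. Lemma~\ref{lem:cond} is what lets us dispense with convexity. It is an estimate of the kind that \citet{CE22} call approximate conservation of entropy. Its factor $\eps^{-2}$ parallels the contraction rate that \citet{CDV24} obtain for Sinkhorn's algorithm with semiconcave Lipschitz costs. That algorithm reweights mass globally and needs no MTW condition. The obstruction in Theorem~\ref{thm:main}(iii) comes from moving outputs continuously, as gradient training does.

\textbf{The MTW condition beyond regularity.} The link between this condition and the connectedness of contact sets is due to \citet{Loe09}, and Lemma~\ref{lem:wells} is a variant of it. The inequality $f''\ge-\kappa|f'|$ that opens the proof of Lemma~\ref{lem:ode} is also known \citep{Vil09,GK15}. Its passage to entropic potentials, and the resulting log-Sobolev inequality, are new to our knowledge. The MTW condition has served as a sufficient condition for the convergence of a parabolic flow \citep{Kit12} and of a Newton method \citep{KMT19}. A stronger curvature condition characterizes convexity in screening problems \citep{FKM11}. We know of no earlier result in which it is necessary and sufficient for fast convergence of a learning dynamics.

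\section{Examples}

\textbf{$\ell_p^p$ costs.} Let $c=\frac1p\sum_i|x_i-y_i|^p$ with $p>1$ and $d\ge2$. Let $X,Y$ be axis-parallel boxes with disjoint projections on every axis, so that $c$ is smooth and twisted. We claim that \eqref{eq:L} holds if and only if $p\ge2$.

After reflections, $z_i=x_i-y_i>0$. Then $q_i=z_i^{p-1}$, the set $Q_x$ is a box, and $f_{x,x'}=\sum_if_i(q_i)$. With $\varrho=(x_i'-y_i)/z_i>0$,
\[
f_i'=\frac{z_i(1-\varrho^{p-1})}{p-1},\qquad (p-1)\frac{\mathrm df_i'}{\mathrm dz_i}=1-\varrho^{p-1}-(p-1)\varrho^{p-2}(1-\varrho).
\]
The last expression is the gap at $1$ between $t\mapsto t^{p-1}$ and its tangent at $\varrho$. For $p\ge2$ it is nonnegative, so $f_{x,x'}$ is convex. For $p<2$ it is negative when $x'_i\ne x_i$. If this holds for every $i$, the Hessian of $f_{x,x'}$ is negative definite, and a direction orthogonal to the gradient violates \eqref{eq:L}. On such domains, the cost $\ell_{1.5}^{1.5}$ used by \citet{UC23} is on the slow side of the dichotomy.

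\textbf{Other costs.} For $d=1$, every twisted cost is on the fast side, since $f_{x,x'}$ is monotone. The squared Riemannian distance, on a small coordinate ball around a point with a negative sectional curvature, violates \eqref{eq:L} \citep{Loe09} and is on the slow side.

\medskip
\textbf{Conclusion.} With noise matched to the entropic parameter, gradient flow on the Monge gap objective reaches the global minimum for every smooth cost. Among twisted costs, it does so in worst-case time polynomial in $1/\eps$ exactly when Loeper's condition holds. We do not know whether the exponent $2$ is optimal, nor whether the noiseless flow converges from typical initial maps under that condition. Carrying the rates over to finitely many particles, and to networks, is a natural next step.

\appendix
\section{Proofs}

\subsection{On the Well-Posedness of the Flows}\label{app:flow}
In this subsection $\eps$ is fixed, and constants may depend on it. The first lemma is known \citep{DDD24}; we recall its proof.

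\begin{lemma}\label{lem:lip}
The vector $\nabla\psi_\alpha(y)$ is a Lipschitz function of $(\alpha,y)$, with the distance $\Wone$ on $\alpha$.
\end{lemma}
\begin{proof}
Equations \eqref{eq:schr} read $\varphi_\alpha=P_\alpha\psi_\alpha$ and $\psi_\alpha=P_\mu\varphi_\alpha$, where $P_\alpha\psi=-\eps\log\int e^{(\psi-c)/\eps}\dd\alpha$ and $P_\mu$ is defined likewise. The derivative of each operator is minus a Markov kernel, and any two rows of that kernel have density ratio at least $e^{-2\osc c/\eps}$. Both operators therefore contract oscillations by the factor $\theta=1-e^{-2\osc c/\eps}$. Since the potentials are uniformly Lipschitz, $\osc(P_\alpha\psi_{\alpha'}-P_{\alpha'}\psi_{\alpha'})\le C\Wone(\alpha,\alpha')$. Hence
\[
\osc(\varphi_\alpha-\varphi_{\alpha'})\le C(1-\theta)^{-1}\Wone(\alpha,\alpha').
\]
Finally, $\nabla\psi_\alpha(y)$ is the average of $\nabla_yc(\cdot,y)$ under the probability measure proportional to $e^{(\varphi_\alpha-c(\cdot,y))/\eps}\mu$. This average is Lipschitz in $y$, and in $\varphi_\alpha$ for the oscillation seminorm.
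\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
\emph{Existence and uniqueness.} Let $\mathcal H=L^2(\mu\otimes\mathrm dy)$ and $\mathcal V=L^2(\mu;H^1(Y))$. Let $v(t,x,y)$ be a bounded drift. On a finite time interval, Lions' theorem \citep[Chapter 3]{LM72} gives a unique $p\in L^2_t\mathcal V\cap C_t\mathcal H$, with $\partial_tp\in L^2_t\mathcal V'$ and initial value $p_0$, such that
\[
\langle\partial_tp,\zeta\rangle=-\iint J\cdot\nabla_y\zeta\dd y\dd\mu\quad(\zeta\in\mathcal V),\qquad J=\nabla_yp+pv.
\]
This is our notion of weak solution. Testing with the negative part of $p$, and with functions of $x$, shows that $p\ge0$ and that the first marginal is preserved. For two drifts $v,\tilde v$, the energy estimates are
\[
\tfrac{\mathrm d}{\mathrm dt}\|p\|^2_{\mathcal H}\le\|v\|_\infty^2\|p\|^2_{\mathcal H},\qquad
\tfrac{\mathrm d}{\mathrm dt}\|p-\tilde p\|^2_{\mathcal H}\le\|v\|_\infty^2\|p-\tilde p\|_{\mathcal H}^2+\|v_t-\tilde v_t\|_\infty^2\|\tilde p\|_{\mathcal H}^2 .
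\]
The drift $\nabla_yU_\alpha$ is uniformly bounded, and is Lipschitz in $\alpha$ by Lemma~\ref{lem:lip}. Also $\Wone(\alpha,\tilde\alpha)\le C\|p-\tilde p\|_{\mathcal H}$. Picard iteration on the curve $(\alpha_t)$ gives a unique global solution with $v_t=\nabla_yU_{\alpha_t}$.

\emph{Dissipation.} Test with $\log(p+\theta)$ and let $\theta\downarrow0$. Use monotone convergence for the term $|\nabla_yp|^2/(p+\theta)$, and dominated convergence for the others. This shows that $\iint p\log p$ is absolutely continuous in $t$, with derivative $-\iint J\cdot\nabla_yp/p$. Next, \eqref{eq:fit} gives
\[
\int g_{\alpha_s}\dd(\alpha_t-\alpha_s)\le\Delta(\alpha_t)-\Delta(\alpha_s)\le\int g_{\alpha_t}\dd(\alpha_t-\alpha_s).
\]
The map $t\mapsto\nabla g_{\alpha_t}$ is continuous in the supremum norm. Summing over fine partitions of time therefore shows that $\Delta(\alpha_t)$ is absolutely continuous, with derivative $-\iint J\cdot\nabla g_{\alpha_t}$. The same argument applies to $W_{c,\eps}(\mu,\alpha_t)$ and $\psi_{\alpha_t}$, while $\int c\dd\pi_t$ is handled by testing with $c$. Adding these terms,
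\[
\frac{\mathrm d}{\mathrm dt}\cF(\pi_t)=-\iint J\cdot\Big(\frac{\nabla_yp}{p}+\nabla_yU_{\alpha_t}\Big)\dd y\dd\mu=-\cI(\pi_t).\qedhere
\]
\end{proof}

For the noiseless flow, Lemma~\ref{lem:lip} shows that the drift is Lipschitz on the closed convex set $L^2(\mu;Y)$. The equation is thus a Lipschitz perturbation of a maximal monotone evolution, and has a unique solution \citep[Chapter III]{Bre73}. Its normal component is orthogonal to $\partial_tT_t$ almost everywhere. By the partition argument above, the derivative of the loss is $\int\nabla_yU\cdot\partial_tT_t\dd\mu=-\|\partial_tT_t\|^2_{L^2(\mu)}$.

\subsection{On the Stability of the Trap}\label{app:stab}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
For fixed marginals, see \citet{NW22}. In general, normalize $\psi_\alpha(y_1)=0$. By \eqref{eq:schr}, the potentials are then bounded and Lipschitz, uniformly in $\eps,\mu,\alpha$. Along a subsequence they converge uniformly to some $(\varphi,\psi)$, and $\pi_\alpha$ converges to some $\pi\in\Pi(\mu^0,\alpha^\delta)$.

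Since $\int k_\alpha\dd(\mu\otimes\alpha)=1$ and $\alpha^\delta$ has full support, $\varphi+\psi\le c$ on $\mathrm{Spt}(\mu^0)\times Y$. Since $k_\alpha\to0$ locally uniformly on the open set $\{\varphi+\psi<c\}$, that set is $\pi$-null. So $\pi$ is optimal, and by uniqueness $\pi=\pi^\delta$.

It follows that $\psi(y)=c(S(y),y)-\varphi(S(y))$ for almost every $y$. The continuous function $\psi-\psi^0$ therefore takes finitely many values. It is constant because $Y$ is connected. As every subsequence has a further subsequence with these limits, the lemma follows.
\end{proof}

\end{document}
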